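# Obedience in the Limit: A Short Proof That Excludability Yields Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can long-run observational learning be decided by examining a single private signal? For networks with independently drawn neighborhoods and expanding observations, Kartik, Lee, Liu, and Rappoport (2024) prove three theorems. Asymptotic welfare is at least the *cascade utility*. Society learns from every prior exactly when every *stationary belief* has *adequate knowledge*. And *excludability* is sufficient for learning on every choice set, as well as necessary when there are finitely many states. This paper gives a short proof of all three at their original generality: states are Polish, utility is bounded and piecewise equicontinuous in the state, and optimal actions exist. The proof takes one limit of joint distributions of states and actions. That limit satisfies linear obedience constraints, which make the belief conveyed by almost every action stationary. No topology on beliefs, uniform improvement bound, or induction over agents is needed.

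**Keywords:** social learning; information cascades; excludability; imitation; obedience.

## 1. Introduction

In the social learning model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), agents with common preferences act one after another. Each has a private signal about an unknown state and sees some earlier actions. Do late agents do as well as if they knew the state?

Kartik, Lee, Liu, and Rappoport (2024, henceforth KLLR) answer this question for general states and actions, on networks with independent neighborhoods and expanding observations. Their characterizations of learning rest on a welfare bound: late agents do at least as well as under the worst distribution of beliefs that averages to the prior and makes a private signal useless. KLLR prove the bound by analyzing distributions over beliefs, that is, measures on a space of measures.

This paper shows that one can work with actions instead. The theorems are KLLR's, and the contribution is a simpler proof.

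**Obedience.** Consider agents whose expected payoffs approach the limit inferior of all agents' payoffs. They could earn almost as much by copying the latest action they observe. They therefore gain almost nothing from any rule that overrides the copied action after certain signals. The gain from such a rule is linear in the joint distribution of the state and the copied action, so it is nonpositive at any limit of these distributions. In the limit, the copied action is a recommendation that an agent obeys whatever her signal. The beliefs it conveys make the signal useless, which is the welfare bound.

**Excludability.** Linearity also shortens the step to excludability. Weight each state by the absolute payoff difference between two actions. Choosing between the actions then amounts to comparing a posterior probability with one half, and excludability is a condition on just such probabilities.

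**Methodology.** The proof covers KLLR's general setting of Polish states and bounded, piecewise equicontinuous utility for which optimal actions exist. Their assumptions that the state space is sigma-compact and that signal distributions are continuous in total variation are not needed. Compactness is still used, but only for payoff functions and for joint distributions with a fixed marginal. Section 4 compares the two proofs.

**Related literature.** When agents observe all their predecessors, the public belief is a martingale. Smith and Sørensen (2000), Arieli and Mueller-Frank (2021), and Chen (2026) build on that fact. For other networks, the standard tool is the improvement principle of Banerjee and Fudenberg (2004), Acemoglu, Dahleh, Lobel, and Ozdaglar (2011), and Lobel and Sadler (2015). The comparison with an imitated neighbor comes from that work. KLLR's proof is the closest antecedent, and the only earlier one I know at this level of generality.

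Several other ideas are borrowed. Zhao (2026, Section 3.1) applies the improvement principle to agents whose payoffs approach the limit inferior, in a binary model with garbled observations that the paper extends to finitely many states and actions. Step 1 of the proof below uses the same device. Mossel, Mueller-Frank, Sly, and Tamuz (2020) describe long-run behavior by a static equilibrium and, with binary states, test a herd's action against a private signal. The obedience constraints are those of a one-player Bayes correlated equilibrium (Bergemann and Morris, 2016). Obtaining such constraints from vanishing deviation gains is familiar from Hart and Mas-Colell (2000). Compactness of joint distributions with a fixed marginal underlies Milgrom and Weber (1985).

## 2. Model

The state space $\Omega$ is Polish, the signal space $S$ is standard Borel, and the action space $A$ is a measurable space. Signals are generated by a Markov kernel $F(\cdot|\omega)$. Utility $u:A\times\Omega\to\mathbb R$ is measurable, with $|u|\le\bar u$. A *belief* is a Borel probability measure on $\Omega$, and every belief is assumed to have an optimal action.

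Fix a countable algebra $\mathcal C$ that generates the Borel sets of $S$. The following assumption is maintained.

**Assumption 1.** The family $\{u(a,\cdot)\}_{a\in A}$ is equicontinuous at every state, and $F(C|\cdot)$ is continuous for every $C\in\mathcal C$.

This holds automatically in the countable, discrete state space of KLLR's main text. It is also implied by the assumptions of their Appendix A.

*Remark 1.* All three theorems remain true for an arbitrary kernel $F$ and *piecewise equicontinuous* utility. This means that $\Omega$ has a countable Borel partition such that the restrictions of $\{u(a,\cdot)\}_{a\in A}$ to each cell are equicontinuous at every point of that cell. Appendix B reduces this case, which includes KLLR's discontinuous utilities, to Assumption 1.

**The game.** The state $\omega$ has prior $\mu_0$. Agent $n=1,2,\ldots$ observes a signal $s_n$, a neighborhood $B_n\subseteq\{1,\ldots,n-1\}$, and the actions $(a_k)_{k\in B_n}$. She then chooses $a_n$, possibly at random. Given $\omega$, the signals are independent with law $F(\cdot|\omega)$. The neighborhoods are independent of one another and of the state and signals. In a Bayes Nash equilibrium, each agent's strategy maximizes her expected payoff
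$$U_n:=\mathbb E[u(a_n,\omega)]$$
given the strategies of the others.

**Adequate learning.** For a belief $\mu$, define the payoffs without and with knowledge of the state:
$$u(\mu):=\max_{a\in A}\mathbb E_\mu[u(a,\omega)],\qquad u^*(\mu):=\mathbb E_\mu\Big[\max_{a\in A}u(a,\omega)\Big].$$
*Adequate learning* means that $U_n\to u^*(\mu_0)$ for all priors and all equilibria. A *choice set* is a subset of $A$ within which every belief has an optimal action. Learning for a choice set refers to the game in which only those actions are available.

**Expanding observations.** Let $m_n:=\max B_n$, with $\max\emptyset:=0$. The network is assumed to have *expanding observations*:
$$\Pr(m_n\le K)\to0\quad\text{for every }K\in\mathbb N.\tag{1}$$

## 3. Characterizations of Learning

The definitions and the numbering of the theorems follow KLLR. The assumptions of Section 2 apply throughout, and the proofs are in Appendix A.

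### 3.1. Stationary Beliefs and Adequate Knowledge

Given a belief $\mu$, let $P_\mu$ be the law of the signal and $\mu_s$ the posterior after signal $s$. The belief is *stationary* if a single action is optimal at $\mu$ and at $\mu_s$ for $P_\mu$-almost every $s$.

The belief has *adequate knowledge* if a single action is optimal in $\mu$-almost every state, or equivalently if $u(\mu)=u^*(\mu)$. Under Assumption 1, the states in which a given action is optimal form a closed set, so this is the same as optimality throughout the support of $\mu$.

**Theorem 1.** *Adequate learning holds exactly when no stationary belief lacks adequate knowledge.*

### 3.2. Excludability

A Borel set $\Omega'$ is *distinguishable* from a Borel set $\Omega''$ if
$$P_\nu\{s:\nu_s(\Omega')>1-\varepsilon\}>0$$
whenever $\varepsilon>0$ and $\nu$ is a belief concentrated on $\Omega'\cup\Omega''$ with $\nu(\Omega')>0$. Let $\Omega_{a,a'}:=\{\omega:u(a,\omega)>u(a',\omega)\}$. *Excludability* holds if $\Omega_{a,a'}$ is distinguishable from $\Omega_{a',a}$ for all actions $a,a'$.

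**Theorem 2.**

1. *Under excludability, adequate learning holds for every choice set.*
2. *Suppose that, for some $\eta>0$, the set $\Omega_{a,a'}$ is not distinguishable from $\{\omega:u(a',\omega)-u(a,\omega)>\eta\}$. Then adequate learning fails for the choice set $\{a,a'\}$.*

*In particular, when $\Omega$ is finite, excludability is equivalent to adequate learning for every choice set.*

This is the stronger form of the result, KLLR's Theorem 2′.

## 4. The Welfare Bound behind Theorem 1

The *cascade utility* is
$$u_*(\mu_0):=\inf\mathbb E[u(\mu)],$$
where the infimum is over random beliefs $\mu$ that have mean $\mu_0$ and are almost surely stationary.

**Theorem 3.** *For every prior $\mu_0$ and every equilibrium, $\liminf_n U_n\ge u_*(\mu_0)$.*

The logic is easiest to see when $\Omega$, $A$, and $S$ are finite. Let $L:=\liminf_nU_n$, and let $V_n\le U_n$ be agent $n$'s payoff from copying her latest neighbor. That neighbor is late with high probability, so $\liminf_nV_n\ge L$. Hence $U_n$ and $V_n$ both tend to $L$ along some subsequence.

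Let $\pi_n(\omega,b)$ be the probability that the state is $\omega$ and the neighbor chose $b$. Agent $n$ could copy with one exception, replacing $b$ by $a$ after signal $s$. Therefore
$$\sum_\omega\pi_n(\omega,b)\,F(s|\omega)\,[u(a,\omega)-u(b,\omega)]\le U_n-V_n.\tag{2}$$
Take a limit point $\pi$ of the matrices $\pi_n$ along the subsequence. At $\pi$, every sum in (2) is nonpositive. So each $b$ of positive probability is optimal at the belief $\pi(\cdot|b)$ and remains optimal after any signal. These beliefs are stationary, average to $\mu_0$, and yield payoff $L$. Thus $L\ge u_*(\mu_0)$.

The general proof is the same. Actions are viewed as points in a compact set of payoff functions, and weak convergence replaces convergence of matrices.

For comparison, KLLR's proof has five parts:

1. They construct compact sets of beliefs that carry most of the mass of every belief distribution with mean $\mu_0$.
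2. They prove that those distributions form a closed and tight set.
3. They prove that the value of a belief, with or without a signal, is continuous, using a theorem on uniform convergence of integrals.
4. They derive a uniform improvement away from the distributions of stationary beliefs.
5. They propagate that improvement by induction over generations of agents.

None of these statements is used here. Tightness is immediate from the fixed marginal, which replaces the first two. No optimized value has to pass to the limit, only the payoff from one fixed deviation at a time, which removes the third. The choice of subsequence replaces the last two.

## 5. Concluding Remarks

First, the proof does not require an agent to know whom she copies. Under anonymous sampling, let her copy a uniformly drawn observed action, and let $m_n$ be the index of the agent who took it. If (1) holds for this $m_n$, the proof is unchanged. This recovers the extension in KLLR's conclusion.

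Second, KLLR's applications to single-crossing and intermediate preferences rest on Theorem 2. Their verifications of excludability are separate arguments and are not revisited here.

Lastly, the subsequence argument gives no rate of convergence. Like KLLR's, the necessity results concern failure at some prior. Chen (2026) shows that, with several states, learning can depend on which full-support prior society starts from.

## References

Acemoglu, D., M. A. Dahleh, I. Lobel, and A. Ozdaglar (2011): "Bayesian Learning in Social Networks," *Review of Economic Studies*, 78, 1201–1236.

Arieli, I., and M. Mueller-Frank (2021): "A General Analysis of Sequential Social Learning," *Mathematics of Operations Research*, 46, 1235–1249.

Banerjee, A. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

Banerjee, A., and D. Fudenberg (2004): "Word-of-Mouth Learning," *Games and Economic Behavior*, 46, 1–22.

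Bergemann, D., and S. Morris (2016): "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games," *Theoretical Economics*, 11, 487–522.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

Chen, X. (2026): "Herding with Multiple States," arXiv:2611.13632.

Dudley, R. M. (2002): *Real Analysis and Probability*, Cambridge University Press.

Hart, S., and A. Mas-Colell (2000): "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, 68, 1127–1150.

Kartik, N., S. Lee, T. Liu, and D. Rappoport (2024): "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, 92, 1033–1062; arXiv:2103.02754.

Kechris, A. S. (1995): *Classical Descriptive Set Theory*, Springer.

Lobel, I., and E. Sadler (2015): "Information Diffusion in Networks through Social Learning," *Theoretical Economics*, 10, 807–851.

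Milgrom, P. R., and R. J. Weber (1985): "Distributional Strategies for Games with Incomplete Information," *Mathematics of Operations Research*, 10, 619–632.

Mossel, E., M. Mueller-Frank, A. Sly, and O. Tamuz (2020): "Social Learning Equilibria," *Econometrica*, 88, 1235–1267.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

Zhao, Z. (2026): "Social Learning against Garbling," arXiv:2608.16599.

# Appendices

## A. Backbone Results

Besides basic topology and integration, this appendix uses three textbook facts about Polish spaces (Dudley, 2002). Every Borel probability measure is tight. A uniformly tight sequence of such measures has a weakly convergent subsequence (Prohorov's theorem). Regular conditional distributions exist.

### A.1. Actions as Payoff Functions

Write $a(\omega)$ for $u(a,\omega)$, and treat an action as this function whenever only its payoffs matter. Let $X$ be the closure of these functions in the product space $[-\bar u,\bar u]^\Omega$.

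The usual Arzelà–Ascoli argument applies. The set $X$ is compact by Tychonoff's theorem. Equicontinuity passes to pointwise limits, so $(\omega,x)\mapsto x(\omega)$ is continuous on $\Omega\times X$. Restriction to a countable dense set $D\subseteq\Omega$ is then a continuous injection, hence an embedding, of $X$ into $[-\bar u,\bar u]^D$. So $X$ is metrizable and the map from $A$ to $X$ is measurable.

Fix a countable set $A_0\subseteq A$ that is dense in $X$. By bounded convergence, $\mathbb E_\mu[x]$ is continuous in $x$. Hence, for every belief $\mu$,
$$u(\mu)=\sup_{a\in A_0}\mathbb E_\mu[a]=\max_{x\in X}\mathbb E_\mu[x].\tag{3}$$

### A.2. Obedience Implies Stationarity

For a bounded Borel function $g$ on $\Omega$, Bayes' rule gives $\int F(C|\omega)g(\omega)\,d\mu=\int_C\mathbb E_{\mu_s}[g]\,dP_\mu(s)$. By the monotone class theorem, if this is nonpositive for all $C\in\mathcal C$, then it is nonpositive for all Borel $C$. Therefore
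$$\mathbb E_{\mu_s}[g]\le0\ \text{ for $P_\mu$-a.e. }s\quad\iff\quad\int F(C|\omega)\,g(\omega)\,d\mu\le0\ \text{ for all }C\in\mathcal C.\tag{4}$$

**Lemma 1.** *Suppose that a belief $\mu$ and a point $x\in X$ satisfy the obedience constraints*
$$\int F(C|\omega)\,[a(\omega)-x(\omega)]\,d\mu\le0\quad\text{for all }a\in A_0,\ C\in\mathcal C.\tag{5}$$
*Then $u(\mu)=\mathbb E_\mu[x]$ and $\mu$ is stationary.*

**Proof.** Taking $C=S$ and using (3) gives $u(\mu)=\mathbb E_\mu[x]$. Since $A_0$ is countable, (4) and (3) give $u(\mu_s)=\mathbb E_{\mu_s}[x]$ for almost every $s$.

The point $x$ need not be an action, so let $a^*\in A$ be optimal at $\mu$. The loss $u(\mu_s)-\mathbb E_{\mu_s}[a^*]$ is nonnegative and has mean $\mathbb E_\mu[x-a^*]=0$. It therefore vanishes for almost every $s$. ∎

### A.3. Proofs for Backbone Results

The welfare bound comes first, since the characterizations are deduced from it.

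**Proof of Theorem 3.** Let $L:=\liminf_nU_n$.

*Step 1: Imitation.* Fix a default action $a_0$ and put $U_0:=\mathbb E[a_0(\omega)]$. Let $b_n:=a_{m_n}$, the latest action that agent $n$ observes (or the default). Since $m_n$ is independent of $(\omega,a_1,\ldots,a_{n-1})$,
$$V_n:=\mathbb E[b_n(\omega)]=\sum_{k<n}\Pr(m_n=k)\,U_k.$$
By (1) and boundedness, $\liminf_nV_n\ge\inf_{k>K}U_k$ for every $K$, so $\liminf_nV_n\ge L$. Copying is feasible, so $V_n\le U_n$. Pass to a subsequence along which $U_n\to L$. Then $V_n\to L$ along it as well.

*Step 2: The limit.* The laws of $(\omega,b_n)$ on $\Omega\times X$ are uniformly tight, because their first marginal is always $\mu_0$ and $X$ is compact. Along a further subsequence, they converge weakly to some $\pi$. Its first marginal is $\mu_0$, and $\int x(\omega)\,d\pi=\lim V_n=L$.

Fix $a\in A_0$, $C\in\mathcal C$, and a continuous $h:X\to[0,1]$. Agent $n$ could play $a$ with probability $h(b_n)\mathbf 1\{s_n\in C\}$ and play $b_n$ otherwise. This earns at most $U_n$. Since $s_n$ and $b_n$ are independent given $\omega$,
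$$\mathbb E\big[h(b_n)\,F(C|\omega)\,(a(\omega)-b_n(\omega))\big]\le U_n-V_n.$$
The integrand is a bounded continuous function of $(\omega,b_n)$, and the right side tends to zero. Hence
$$\int h(x)\,F(C|\omega)\,[a(\omega)-x(\omega)]\,d\pi\le0.\tag{6}$$

*Step 3: Conditioning.* Let $\mu^x$ be the conditional law of $\omega$ given $x$ under $\pi$. This random belief has mean $\mu_0$. Continuous $[0,1]$-valued functions on $X$ approximate any Borel indicator in $L^1$, so (6) implies
$$\int F(C|\omega)\,[a(\omega)-x(\omega)]\,d\mu^x(\omega)\le0\quad\text{for almost every }x.$$
There are only countably many pairs $(a,C)$, so almost every pair $(\mu^x,x)$ satisfies (5). By Lemma 1, $\mu^x$ is almost surely stationary, and
$$u_*(\mu_0)\le\int u(\mu^x)\,d\pi=\int x(\omega)\,d\pi=L.\qquad∎$$

**Proof of Theorem 1.** This deduction is KLLR's. Suppose that every stationary belief has adequate knowledge. Then each random belief in the definition of $u_*(\mu_0)$ satisfies $\mathbb E[u(\mu)]=\mathbb E[u^*(\mu)]=u^*(\mu_0)$. Theorem 3 gives $\liminf_nU_n\ge u^*(\mu_0)$. Since $U_n\le u^*(\mu_0)$ for all $n$, there is adequate learning.

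Conversely, take as the prior a stationary belief $\mu_0$ without adequate knowledge, and let $a^*$ witness its stationarity. If every agent always plays $a^*$, then observed actions are uninformative and every agent is best responding. In this equilibrium, $U_n=u(\mu_0)<u^*(\mu_0)$ for all $n$. ∎

**Proof of Theorem 2.** Both parts use the fact that the right side of (4) depends only on the signed measure $g\,d\mu$, up to a positive factor.

*Part 1.* Restricting to a choice set preserves excludability and the assumptions of Section 2, so it suffices to treat $A$. Let $\mu$ be stationary, with witness $a^*$. Fix $a\in A_0$ and put $g:=a-a^*$, so that $\mathbb E_{\mu_s}[g]\le0$ for $P_\mu$-almost every $s$.

Suppose that $\mu(\Omega_{a,a^*})>0$, and define a belief $\nu$ by $d\nu\propto|g|\,d\mu$. It is concentrated on $\Omega_{a,a^*}\cup\Omega_{a^*,a}$ and gives the first set positive probability. Since $\operatorname{sgn}(g)\,d\nu\propto g\,d\mu$, (4) yields
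$$\nu_s(\Omega_{a,a^*})-\nu_s(\Omega_{a^*,a})=\mathbb E_{\nu_s}[\operatorname{sgn}g]\le0\quad\text{for $P_\nu$-a.e. }s.$$
So $\nu_s(\Omega_{a,a^*})\le1/2$ almost surely, contradicting excludability.

Thus $a\le a^*$ holds $\mu$-almost everywhere for each $a\in A_0$. As $A_0$ is countable and dense, $a^*$ is optimal in $\mu$-almost every state. Theorem 1 now gives adequate learning.

*Part 2.* As in KLLR, the idea is to make the states favoring $a$ unlikely. Put $g:=a-a'$, $\Omega':=\{g>0\}$, and $\Omega'':=\{g<-\eta\}$. By hypothesis, there are $\varepsilon>0$ and a belief $\nu$ on $\Omega'\cup\Omega''$ such that $\nu(\Omega')>0$ and $\nu_s(\Omega'')\ge\varepsilon$ for $P_\nu$-almost every $s$.

Let $w$ equal $1$ on $\Omega''$ and $t:=\eta\varepsilon/(2\bar u)$ elsewhere. Then
$$\mathbb E_{\nu_s}[wg]\le2\bar u\,t-\eta\varepsilon=0\quad\text{for $P_\nu$-a.e. }s.$$
Define a belief $\mu$ by $d\mu\propto w\,d\nu$. Since $g\,d\mu\propto wg\,d\nu$, (4) gives $\mathbb E_\mu[g]\le0$ and $\mathbb E_{\mu_s}[g]\le0$ for $P_\mu$-almost every $s$. So $\mu$ is stationary for the choice set $\{a,a'\}$, with witness $a'$. But $a$ is strictly better on $\Omega'$, and $\mu(\Omega')>0$. Hence $u(\mu)=\mathbb E_\mu[a']<u^*(\mu)$ for this choice set, and learning fails by Theorem 1.

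Finally, if $\Omega$ is finite, then $\Omega''=\Omega_{a',a}$ for all small $\eta$. This gives the last assertion of the theorem. ∎

## B. Discontinuous Utilities and Signals

KLLR handle discontinuous utilities by modifying the state space. The following variant also removes the continuity requirement on signals.

**Proof of Remark 1.** For any Borel map from a Polish space to a second countable space, there is a finer Polish topology on the domain that has the same Borel sets and makes the map continuous (Kechris, 1995, Theorem 13.11). Let $i(\omega)$ index the cell containing $\omega$, and apply this result to
$$\omega\mapsto\big(i(\omega),(F(C|\omega))_{C\in\mathcal C}\big)\in\mathbb N\times[0,1]^{\mathcal C}.$$
In the new topology, every cell is open and each $F(C|\cdot)$ with $C\in\mathcal C$ is continuous, so Assumption 1 holds. The game, stationarity, adequate knowledge in the form $u(\mu)=u^*(\mu)$, excludability, and cascade utility depend on the topology only through its Borel sets. Theorems 1–3 therefore hold in the original model. ∎
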